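# Infinite horizon risk sensitive control of discrete time Markov processes without uniform minorization or recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Long run risk sensitive control with a positive risk factor is studied on a general state space. Action sets are compact, the nonnegative cost is lower semicontinuous in the action, and the transition law is setwise continuous in the action. Each stationary control is assumed to give an irreducible chain, and at least one to have a finite principal eigenvalue. We show that the least principal eigenvalue is attained and bounds from below the cost of every history dependent control. The Bellman equation is solvable if the minimizing controls have recurrent Feynman–Kac kernels and one of them has a finite Poisson supersolution. A minimizing control whose cost equals its eigenvalue is optimal. No minorization, Lyapunov function, moment bound or irreducibility measure has to be common to different controls.

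**Key words:** risk sensitive control, discrete time Markov processes, irreducibility, Poisson equation, Bellman equation

**AMS subject classification:** primary: 93E20; secondary: 60J05, 90C40

## 1 Introduction

Let $E$ and $U$ be complete separable metric spaces. At a state $x\in E$ the controller chooses $a$ in a nonempty set $U(x)\subset U$ and pays $c(x,a)\in[0,\infty)$. The next state has law $P^a(x,\cdot)$. The graph of $U(\cdot)$, the cost and the kernel are Borel. Costs bounded from below are covered by adding a constant. Fix $\gamma>0$. The functional to be minimized is

$$J_x((a_n))=\limsup_{n\to\infty}\frac1n\ln \mathbb E_x^{(a_n)}e^{S_n},\qquad S_n=\gamma\sum_{i=0}^{n-1}c(x_i,a_i).$$

Admissible controls may be randomized and history dependent. The class $\mathcal U_s$ of stationary controls consists of the Borel maps $u$ with $u(x)\in U(x)$. The following two assumptions hold throughout.

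**(H1)** For each $x$, the set $U(x)$ is compact, $c(x,\cdot)$ is lower semicontinuous, and $a\mapsto P^a(x,A)$ is continuous for each Borel set $A$.

**(H2)** For each $u\in\mathcal U_s$, the chain $P^u$ is irreducible: there is a probability measure, which may depend on $u$, such that every set of positive measure is reached from every state with positive probability.

Let $\psi_u$ be a maximal irreducibility probability measure of $P^u$. Put

$$Q^af(x)=e^{\gamma c(x,a)}\int_E f(y)P^a(x,dy),\qquad Q^uf(x)=Q^{u(x)}f(x).$$

Let $\mathcal G$ be the set of Borel functions $g:E\to(0,\infty]$ which are not identically infinite. The principal eigenvalue of $u$ and the least such eigenvalue are

$$\lambda(u)=\inf\{\lambda\in\mathbb R:\ Q^ug\le e^\lambda g\text{ for some }g\in\mathcal G\},\qquad \lambda_*=\inf_{u\in\mathcal U_s}\lambda(u).$$

We call $u$ a *minimizer* if $\lambda(u)=\lambda_*$. We call $u$ *recurrent* if every $g\in\mathcal G$ with $Q^ug\le e^{\lambda(u)}g$ satisfies this relation with equality $\psi_u$-a.e. This is the $R$-recurrence of the kernel $Q^u$, see [14, Chapter 5]. The remaining assumptions will be stated where they are needed. Each concerns one uncontrolled chain at a time.

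**(H3)** Every minimizer is recurrent.

**(H4)** For some minimizer $u$ there is an everywhere finite $f\in\mathcal G$ with $Q^uf\le e^{\lambda(u)}f$.

**(H5)** For every minimizer $u$ we have $J_x(u)\le\lambda(u)$ for all $x$.

Di Masi and Stettner [9] solved the Bellman equation for bounded continuous costs under five assumptions:

- (A1) a minorization common to all actions;
- (A2) finite mean return times;
- (A3) an exponential moment condition for each stationary control;
- (A4) positive continuous densities;
- (A5) an exponential moment bound uniform over a sequence of approximating models.

Under a further condition (D1) they proved optimality among stationary controls. Their lower bound for other controls requires a moment condition involving the solution.

Later work is surveyed in [2]. On Borel spaces, Jaśkiewicz [11] obtained the Bellman inequality when the relative discounted values are pointwise bounded. Shen, Stannat and Obermayer [15, 16] obtained the equation from Lyapunov and Doeblin type conditions, and Chen and Wei [8] from quasi-compactness. On countable spaces the equation or the inequality is treated in [3, 4, 6, 7]. In particular, Cavazos-Cadena [6] identifies the upper and lower limit values for communicating chains under a simultaneous Doeblin condition. As far as we know, existing results for the equation on general spaces rely on ergodic or regularity estimates which hold simultaneously for all controls.

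Our main result, Theorem 1, needs no such estimate. When $\lambda_*<\infty$, assumptions (H1)–(H4) give a solution of the Bellman equation, and (H5) gives optimality among all admissible controls. Thus multiplicative ergodic theorems for single chains transfer to the control problem. For the model of [9], assumption (A5) is not needed for existence, (A4) can be reduced to (H1), the minorization may depend on the control, and the moment condition on competing controls can be dropped. The solution is Borel in general; continuity is discussed in Section 6. Examples there show that the theorem covers models with no common Lyapunov function or no common minorization, and that its analogues for zero and negative risk factors are false.

The new ingredients are a uniform accessibility estimate deduced from (H1)–(H2), a normalization of supersolutions by quantiles, and a comparison of supersolutions of different controls. Minimizing the principal eigenvalue follows Borkar and Meyn [4]. For countable chains, the use of compactness to make recurrence properties uniform appears in [10]. For diffusions, the link between recurrence and uniqueness is known from [1].

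## 2 Viable sets and a substitute for minorization

For Borel $f:E\to[0,\infty]$ define

$$Tf(x)=\inf_{a\in U(x)}Q^af(x),\qquad T_0f(x)=\inf_{a\in U(x)}P^af(x)\le Tf(x).$$

Both operators are monotone and positively homogeneous.

A nonempty Borel set $F$ is *closed for* $u$ if $P^u(x,F)=1$ for $x\in F$. It is *viable* if it is closed for some $u\in\mathcal U_s$. A Borel set $A$ is *$u$-full* if $\psi_u(A)=1$. We use two standard facts.

- A Borel set is $u$-full if and only if it contains a set closed for $u$ [13, Proposition 4.2.3].
- A Borel function of $(x,a)$ which is lower semicontinuous on each compact set $U(x)$ is minimized by some $u\in\mathcal U_s$ [5, Corollary 1]. Extended real values are handled by composing with $\arctan$.

**Lemma 1** *Let $f,f_k:E\to[0,\infty]$ be Borel. The following statements hold, and (i)–(iii) also hold for $T_0$ and $P^u$.*

*(i) $Tf$ is Borel, and $Tf=Q^uf$ for some $u\in\mathcal U_s$, called a selector of $f$.*

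*(ii) If $f_k\uparrow f$, then $Tf_k\uparrow Tf$. In general, $T(\liminf_k f_k)\le\liminf_k Tf_k$.*

*(iii) If $Q^uf\le Lf$ with $0<L<\infty$, then each of the sets $\{f=0\}$ and $\{f<\infty\}$ is empty or closed for $u$. If $Tf\le Lf$, each is empty or viable.*

*(iv) $T^n1(x)=\inf_{(a_i)}\mathbb E_x^{(a_i)}e^{S_n}$, the infimum being over all admissible controls.*

**Proof.** By (H1) and monotone convergence, $a\mapsto Q^af(x)$ is lower semicontinuous. This gives (i).

Suppose $f_k\uparrow f$ and $\sup_kTf_k(x)\le L<\infty$. The nonempty compact sets $\{a\in U(x):Q^af_k(x)\le L\}$ decrease, so they have a common point. Hence $Tf(x)\le L$. Applying this to $\inf_{j\ge k}f_j$ completes (ii).

The first part of (iii) is immediate, and the second follows by taking a selector. Finally, (iv) is backward induction using (i). □

**Lemma 2** *(i) Any two viable sets intersect. Hence every $u$-full set meets every $v$-full set, for all $u,v\in\mathcal U_s$.*

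*(ii) The intersection of a decreasing sequence of viable sets is viable.*

*(iii) There are a probability measure $\varphi$ and $\delta>0$ such that $\varphi(F)>\delta$ for every viable set $F$.*

**Proof.** (i) Suppose two disjoint sets are closed for $u$ and $v$ respectively. Use $u$ on the first set and $v$ elsewhere. Both sets are closed, and hence full, for this one control. This is impossible.

(ii) Let $F_k$ be closed for $u_k$, with $F_k\downarrow F$. On $F$ we have $T_01_{F_k^c}=0$ for all $k$. By Lemma 1 there is $u_\infty$ with $P^{u_\infty}(x,F^c)=0$ for $x\in F$. Let $u=u_k$ on $F_k\setminus F_{k+1}$ and $u=u_\infty$ elsewhere. Every $F_k$ is closed for $u$. Therefore $F$ is $u$-full, in particular nonempty, and it is closed for $u$.

(iii) Fix $u_0\in\mathcal U_s$ and put $\varphi=\psi_{u_0}$. By (i), no viable set is $\varphi$-null. If no $\delta$ exists, choose viable sets $G_j$ with $\varphi(G_j)\le2^{-j}$. The sets $F_k=\bigcup_{j\ge k}G_j$ are viable: at $x$, use the control belonging to the first $G_j$, $j\geq k$, that contains $x$. Their intersection is viable by (ii) and is $\varphi$-null, a contradiction. □

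We fix $\varphi$ and $\delta$ from now on. Lemmas 1(iii) and 2(iii) give

$$f\ge0,\quad T_0f\le Lf,\quad \varphi(f=0)\le\delta\quad\Longrightarrow\quad f>0\text{ everywhere}.\tag{1}$$

For a Borel set $B$ define

$$\pi_0^B=1_B,\qquad \pi_{n+1}^B=\max\{1_B,T_0\pi_n^B\}.$$

This is the least probability, over all controls, of visiting $B$ by the given time. It increases with $n$ and with $B$. The next lemma takes the place of minorization.

**Lemma 3** *For every $x\in E$ there is an integer $m(x)$ such that, for all $m\ge m(x)$ and all Borel sets $B$,*

$$\varphi(B^c)\le 1/m\quad\Longrightarrow\quad \pi_m^B(x)\ge 1/m.$$

**Proof.** Otherwise there are integers $m_k\uparrow\infty$ and sets $B_k$ with $\varphi(B_k^c)\le1/m_k$ and $\pi_{m_k}^{B_k}(x)<1/m_k$. Passing to a subsequence, assume $\sum_k1/m_k\le\delta$.

Put $B=\bigcap_kB_k$ and $\pi=\lim_n\pi_n^B$. Then $\pi(x)=0$. On the other hand, Lemma 1(ii) gives $\pi=\max\{1_B,T_0\pi\}$. Thus $T_0\pi\le\pi$ and $\varphi(\pi=0)\le\varphi(B^c)\le\delta$. This contradicts (1). □

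We shall apply the lemma to level sets. For Borel $f:E\to[0,\infty]$ define the quantile

$$q_m(f)=\inf\{t\ge0:\varphi(f\le t)\ge1/m\},$$

with $\inf\emptyset=\infty$. It satisfies

$$\varphi(f<q_m(f))\le1/m\le\varphi(f\le q_m(f)).\tag{2}$$

## 3 Multiplicative Poisson inequality

By Lemma 1(i),

$$\lambda_*=\inf\{\lambda\in\mathbb R:\ Tg\le e^\lambda g\text{ for some }g\in\mathcal G\}.\tag{3}$$

**Proposition 1** *If $\lambda_*<\infty$, then $\lambda_*>-\infty$ and there is $g\in\mathcal G$ with $Tg\le e^{\lambda_*}g$. Every selector of $g$ is a minimizer.*

**Proof.** Choose real numbers $\lambda_k\downarrow\lambda_*$ and $g_k\in\mathcal G$ with $Tg_k\le e^{\lambda_k}g_k$. Put $L=\max\{\lambda_1,0\}$, and consider integers $m\ge1/\delta$. The quantile $q_m(g_k)$ is positive because $g_k>0$. It is finite because $\{g_k<\infty\}$ is viable and so has measure greater than $\delta$.

Let $B=\{g_k\ge q_m(g_k)\}$. Since $g_k\ge e^{-L}T_0g_k$, induction on $n$ gives

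$$g_k\ge q_m(g_k)e^{-nL}\pi_n^B.$$

By (2) and Lemma 3, each point $x$ therefore belongs, for all large $m$, to the Borel set

$$G_m=\{x:\ g_k(x)\ge m^{-1}e^{-mL}q_m(g_k)\text{ for all }k\}.$$

Hence $\varphi(G_m)\to1$. Fix $m$ with $\varphi(G_m^c)\le\delta$ and put

$$g=\liminf_{k\to\infty}\frac{g_k}{q_m(g_k)}.$$

By Lemma 1(ii), $Tg\le e^\lambda g$ for every real $\lambda>\lambda_*$. Since $g>0$ on $G_m$, (1) shows that $g>0$ everywhere. Moreover, $g\le1$ on $\limsup_k\{g_k\le q_m(g_k)\}$, which has measure at least $1/m$ by (2). Thus $g\in\mathcal G$.

Finally, $Tg>0$ everywhere, because the infimum defining $Tg$ is attained. At a point where $g$ is finite, this excludes $\lambda_*=-\infty$. Letting $\lambda\downarrow\lambda_*$ completes the proof. □

Suppose $\lambda_*<\infty$ and write $\rho=e^{\lambda_*}$. Call $(u,g)\in\mathcal U_s\times\mathcal G$ a *critical pair* if $Q^ug\le\rho g$. In that case $u$ is a minimizer and $\{g<\infty\}$ is $u$-full. Conversely, every minimizer $u$ belongs to a critical pair: apply Proposition 1 to the model with action sets $\{u(x)\}$.

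The measures $\psi_u$ need not be equivalent. Critical pairs can nevertheless be compared.

**Lemma 4** *Assume $\lambda_*<\infty$ and (H3). For any critical pairs $(u,f)$ and $(v,g)$ there is $t\in(0,\infty)$ such that*

$$f\le tg\quad\psi_u\text{-a.e.},\qquad f\ge tg\quad\psi_v\text{-a.e.}$$

**Proof.** For $s>0$ put $A_s=\{f\le sg\}$ and $k=\min\{f,sg\}$. Let $z=u$ on $A_s$ and $z=v$ elsewhere. Then $(z,k)$ is a critical pair. By (H3) there is a set $F$, closed for $z$, on which $Q^zk=\rho k<\infty$.

For $x\in F\cap A_s$ we have

$$\rho f(x)=Q^uk(x)\le Q^uf(x)\le\rho f(x)<\infty.$$

Thus $k=f$ a.e. for $P^u(x,\cdot)$, that is, $P^u(x,A_s)=1$. If $F\cap A_s$ is nonempty, it is therefore closed for $u$. If it is empty, then $F\subset A_s^c$ is closed for $v$. Consequently

$$\psi_u(A_s)=1\quad\text{or}\quad\psi_v(A_s)=0\qquad\text{for every }s>0.\tag{4}$$

Let $t=\inf\{s>0:\psi_u(A_s)=1\}$. If $t=\infty$, then (4) gives $f=\infty$ $\psi_v$-a.e., whereas $f<\infty$ $\psi_u$-a.e. If $t=0$, then $g=\infty$ $\psi_u$-a.e., whereas $g<\infty$ $\psi_v$-a.e. Both cases contradict Lemma 2(i).

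Hence $0<t<\infty$. Letting $s\downarrow t$ gives the first assertion. Letting $s\uparrow t$ in (4) gives the second. □

## 4 Lower bound for finite horizon problems

Put $v_n=T^n1$. Since $c\ge0$, we have $1=v_0\le v_1\le\cdots$. The following bound concerns the optimal values themselves, so the control may change with the horizon.

**Proposition 2** *For every $x\in E$,*

$$\liminf_{n\to\infty}\frac1n\ln v_n(x)\ge\lambda_*.$$

**Proof.** Fix $x_0$ and a real number $\lambda>\liminf_n n^{-1}\ln v_n(x_0)$. If there is no such number, the assertion at $x_0$ is trivial. By monotonicity, all $v_n(x_0)$ are finite. By (3), it suffices to construct $g\in\mathcal G$ with $Tg\le e^\lambda g$.

For real $t\ge0$ and $B=\{v_n\ge t\}$, induction on $j$ gives $v_{n+j}\ge t\pi_j^B$. Taking $t\le q_m(v_n)$ and using (2) and Lemma 3, we see that each $x$ belongs, for all large $m$, to

$$G_m=\{x:\ v_{n+m}(x)\ge q_m(v_n)/m\text{ for all }n\ge0\}.$$

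Fix $m$ with $x_0\in G_m$ and $\varphi(G_m^c)\le\delta$. Write $b_n=q_m(v_n)$. Then $1\le b_n\le m\,v_{n+m}(x_0)$, and so $\liminf_ne^{-\lambda n}b_n=0$. The positive sequence $e^{-\lambda n}b_n$ therefore reaches a new minimum infinitely often. Thus there are $n_k\to\infty$ such that

$$b_i\ge e^{-\lambda(n_k-i)}b_{n_k}\qquad(0\le i\le n_k).\tag{5}$$

Define

$$f_j=\liminf_{k\to\infty}\frac{e^{\lambda j}v_{n_k-j}}{b_{n_k}}\quad(j\ge0),\qquad g=\inf_{j\ge0}f_j.$$

Lemma 1(ii) gives $Tf_{j+1}\le e^\lambda f_j$. Hence $Tg\le\inf_jTf_{j+1}\le e^\lambda g$.

On $G_m$, for $n_k\ge j+m$, inequality (5) gives

$$v_{n_k-j}\ge\frac{b_{n_k-j-m}}m\ge\frac{e^{-\lambda(j+m)}b_{n_k}}m.$$

So $g\ge e^{-\lambda m}/m$ on $G_m$, and $g>0$ everywhere by (1). Finally, $g\le f_0\le1$ on $\limsup_k\{v_{n_k}\le b_{n_k}\}$, which has positive measure by (2). Thus $g\in\mathcal G$. □

Applying the proposition to the action sets $\{u(x)\}$, we obtain

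$$J_x(u)\ge\lambda(u)\qquad(x\in E,\ u\in\mathcal U_s).\tag{6}$$

The proposition also shows that $\lambda_*<\infty$ as soon as one admissible control has finite cost from one state.

## 5 Risk sensitive Bellman equation

**Theorem 1** *Let $\gamma>0$, and assume (H1), (H2) and $\lambda_*<\infty$.*

*(a) The number $\lambda_*$ is finite and a minimizer exists. It is the least $\lambda$ for which $Tg\le e^\lambda g$ has a solution in $\mathcal G$. For every $x$,*

$$\liminf_{n\to\infty}\frac1n\ln\inf_{(a_i)}\mathbb E_x^{(a_i)}e^{S_n}\ge\lambda_*.\tag{7}$$

*(b) Under (H3) and (H4) there is a Borel function $w:E\to\mathbb R$ such that*

$$e^{w(x)}=\min_{a\in U(x)}\left[e^{\gamma c(x,a)-\lambda_*}\int_Ee^{w(y)}P^a(x,dy)\right]\qquad\text{for all }x\in E,\tag{8}$$

*and such that $v\in\mathcal U_s$ is a minimizer if and only if it attains the minimum in (8) $\psi_v$-a.e.*

*(c) Suppose all the measures $\psi_u$ are equivalent to one measure $\psi$. Then (H3) holds if and only if any two solutions in $\mathcal G$ of $Tg\le e^{\lambda_*}g$ are proportional $\psi$-a.e. If (H3) holds and $P^a(x,\cdot)\ll\psi$ for all $x$ and $a$, then any two solutions of (8) differ by a constant.*

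*(d) If a minimizer $\hat u$ satisfies $J_x(\hat u)\le\lambda(\hat u)$, then it is optimal from $x$ among all admissible controls, and*

$$J_x(\hat u)=\lambda_*=\lim_{n\to\infty}\frac1n\ln\inf_{(a_i)}\mathbb E_x^{(a_i)}e^{S_n}.$$

*Under (H5), the optimal stationary controls are exactly the minimizers. In particular, every stationary control attaining the minimum in (8) is then optimal.*

**Proof.** Part (a) follows from (3), Propositions 1 and 2, and Lemma 1(iv). Steps 1–4 prove (b). Fix a critical pair $(u,f)$ with $f$ finite, as given by (H4). Let

$$\mathcal S=\{g\in\mathcal G:\ g\le f,\quad Tg\le\rho g,\quad g=f\ \ \psi_u\text{-a.e.}\}.$$

This class contains $f$.

*Step 1. The class $\mathcal S$ is stable under countable infima and under $\rho^{-1}T$.*

Let $g=\inf_ng_n$ with $g_n\in\mathcal S$. Then $Tg\le\rho g$, $g\le f$, and $g=f$ $\psi_u$-a.e. The set $\{g=0\}$ is empty or viable, and it misses a $u$-full set. By Lemma 2(i) it is empty. Hence $g\in\mathcal S$.

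Now let $g\in\mathcal S$, let $v$ be a selector of $g$, and put $g'=\rho^{-1}Tg$. Then $0<g'\le g$ and

$$Tg'\le Q^vg'\le Q^vg=\rho g'.$$

Both $(v,g)$ and $(v,g')$ are critical pairs. By (H3), $g'=g$ $\psi_v$-a.e. Lemma 4 gives $t$ with $f\le tg'$ $\psi_u$-a.e. and $f\ge tg'$ $\psi_v$-a.e.

The $u$-full set $\{g=f\}$ meets the $v$-full set $\{g'=g,\ f\ge tg'\}$. At a common point we have $f\ge tf$, so $t\le1$. Therefore $f\le g'\le f$ $\psi_u$-a.e., and $g'\in\mathcal S$.

*Step 2. A reference measure.*

Take a dense sequence in $U$. For its $i$-th term, choose $u_i\in\mathcal U_s$ minimizing the distance to that term. Then $\{u_i(x)\}$ is dense in $U(x)$ for each $x$. Put

$$\Lambda=\sum_{i\ge1}2^{-i}P^{u_i},\qquad \mu=\sum_{n\ge0}2^{-n-1}\psi_u\Lambda^n.$$

By (H1), $P^a(x,\cdot)\ll\Lambda(x,\cdot)$ for all $a\in U(x)$. Also $\mu\Lambda\le2\mu$.

Given a Borel set $F_0$ with $\mu(F_0)=1$, define $F_{n+1}=\{x\in F_n:\Lambda(x,F_n)=1\}$ and $F=\bigcap_nF_n$. Then

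$$\mu(F)=1,\qquad P^a(x,F)=1\quad(x\in F,\ a\in U(x)).\tag{9}$$

In particular $F$ is closed for every $v\in\mathcal U_s$. Since $F_0$ was arbitrary, $\psi_v\ll\mu$ for every $v$.

*Step 3. Construction of the solution.*

By stability under countable infima, the functional $g\mapsto\int\arctan g\,d\mu$ attains its minimum over $\mathcal S$ at some $g_*$. Comparing $g_*$ with $\min\{g,g_*\}$ gives

$$g_*\le g\quad\mu\text{-a.e., for every }g\in\mathcal S.\tag{10}$$

Taking $g=\rho^{-1}Tg_*$ shows that $Tg_*=\rho g_*$ $\mu$-a.e. Choose a set $F$ as in (9) on which this equality holds, and put

$$h_0=g_*1_F,\qquad h_{n+1}=\rho^{-1}Th_n.$$

By (9), $h_1=h_0$ on $F$, while $h_1\ge0=h_0$ off $F$. Hence the sequence $(h_n)$ increases. It is bounded by $g_*$. By Lemma 1(ii), its limit $h$ satisfies $Th=\rho h$ everywhere. Moreover $h\le f$, and $h=g_*$ on $F$.

The set $\{h=0\}$ is empty or viable, and it misses the viable set $F$. It is therefore empty. Thus $h\in\mathcal S$, and $w=\ln h$ solves (8).

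*Step 4. Characterization of minimizers.*

Suppose $v$ attains the minimum in (8) $\psi_v$-a.e. Then it does so on some set closed for $v$. Let $g=h$ on this set and $g=\infty$ elsewhere. The pair $(v,g)$ is critical, so $v$ is a minimizer.

Conversely, let $v$ be a minimizer and $(v,g)$ a critical pair. Choose $F'$ closed for $u$ with $h=f$ on $F'$. Let $u'$ equal $u$ on $F'$ and a selector of $h$ elsewhere. Then $(u',h)$ is a critical pair. The controls $u$ and $u'$ have the same full sets, since they agree on the closed set $F'$.

Lemma 4 gives $t$ with $h\le tg$ $\psi_u$-a.e. and $h\ge tg$ $\psi_v$-a.e. The first inequality shows that $\min\{h,tg\}\in\mathcal S$. By (10), $h\le tg$ $\mu$-a.e., and so also $\psi_v$-a.e. Thus $h=tg$ on a set closed for $v$. On this set,

$$Q^vh=tQ^vg\le\rho h=Th,$$

as required.

*Step 5. Proof of (c).*

Assume (H3). Two solutions of the inequality form critical pairs with their selectors. By Lemma 4 they are proportional $\psi$-a.e. If both solve the equation and $P^a(x,\cdot)\ll\psi$, applying $T$ makes them proportional everywhere.

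Conversely, assume proportionality and let $(v,g)$ be a critical pair. Both $g$ and $g'=\rho^{-1}Q^vg\le g$ solve the inequality. Hence $g'=tg<\infty$ on a set closed for $v$, with $0<t\le1$. Replacing $g$ by $\infty$ off this set gives $\lambda(v)\le\lambda_*+\ln t$. Therefore $t=1$, which proves (H3).

*Step 6. Proof of (d).*

The first assertion follows from (7) and the assumed bound $J_x(\hat u)\le\lambda_*$. Under (H5) it applies to every minimizer and every state. If $v\in\mathcal U_s$ is not a minimizer, then (6) gives $J_x(v)\ge\lambda(v)>\lambda_*$ for every $x$, so $v$ is not optimal. Finally, a control attaining the minimum in (8) forms a critical pair with $e^w$, so it is a minimizer. □

**Remark 1** Assumption (H4) is necessary for the solvability of (8): take a selector of $e^w$. Example 3 below shows that in (H3) one cannot replace "every minimizer" by "some minimizer".

**Remark 2** Optimality can hold without (H3) and (H4). Let $g$ be given by Proposition 1 and let $\hat u$ be a selector of $g$. Suppose that $\gamma c(x,\hat u(x))\ge\lambda_*$ off a set $C$ which is reached almost surely from every state under $\hat u$. Suppose also that $(P^{\hat u})^m(x,\cdot)\ge\beta\nu$ on $C$, for some $m$, some $\beta>0$ and some probability measure $\nu$.

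Then $g\ge\rho^{-m}\beta\nu(g)>0$ on $C$, and $g\ge P^{\hat u}g$ off $C$. Optional stopping gives $\inf_Eg>0$. Hence $(Q^{\hat u})^n1\le\rho^ng/\inf_Eg$. By Theorem 1(d), $\hat u$ is optimal from every point of the $\hat u$-full set $\{g<\infty\}$. This holds for any $\gamma>0$ and allows unbounded costs.

## 6 Remarks on assumptions and examples

We give two criteria for a single control $u$. They use classical splitting and quasi-compactness arguments, compare [9, 12, 14]. We include the proofs to obtain exactly the properties needed in Theorem 1. Write $P=P^u$, $Q=Q^u$, $\|c\|_{sp}=\sup c-\inf c$ and $\tau_C=\inf\{n\ge1:x_n\in C\}$.

First suppose that $c$ is bounded and that

$$P(x,\cdot)\ge\beta1_C(x)\nu(\cdot),\qquad \mathbb P_x^u(\tau_C<\infty)=1\qquad(x\in E),\tag{11}$$

where $\beta>0$ and $\nu$ is a probability measure. This follows from (A1)–(A2) of [9], and it makes $P$ irreducible. At each visit to $C$, the split chain draws its next state from $\nu$ with probability $\beta$. Let $\sigma\ge0$ be the time of the first such draw; it is finite almost surely. Put

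$$k_\lambda(x)=e^{\gamma c(x,u(x))-\lambda},\qquad R_\lambda=k_\lambda\,(P-\beta1_C\otimes\nu),\qquad s_\lambda=\beta k_\lambda1_C,$$

$$h_\lambda(x)=\sum_{n\ge0}R_\lambda^ns_\lambda(x)=\mathbb E_x^u\prod_{i=0}^{\sigma}k_\lambda(x_i).$$

In this notation, conditions (A3) and (D1) of [9] for the control $u$ read as follows.

**(A3)** For some $d$, the function $h_d$ is finite everywhere and $1\le\nu(h_d)<\infty$.

**(D1)** The function $D(x)=\mathbb E_x^ue^{\gamma\|c\|_{sp}\sigma}$ is finite everywhere and $\nu(D)<\infty$.

**Proposition 3** *Let $c$ be bounded and assume (11). Under (A3), $\lambda(u)$ is finite, $u$ is recurrent, and $Qh=e^{\lambda(u)}h$ has a finite positive solution. Condition (D1) implies (A3), and also $J_x(u)\le\lambda(u)$ for all $x$.*

**Proof.** By dominated convergence there is $\ell\ge d$ with $\nu(h_\ell)=1$. Since $e^{-\ell}Q=R_\ell+s_\ell\otimes\nu$, the finite positive function $h=h_\ell$ satisfies $Qh=e^\ell h$.

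Let $g\in\mathcal G$ satisfy $Qg\le e^\ell g$. The set $\{g<\infty\}$ is closed for $u$, so it meets $C$. Hence $\nu(g)<\infty$. Iterating $g\ge R_\ell g+s_\ell\nu(g)$ gives $g\ge\nu(g)h$.

The nonnegative function $g-\nu(g)h$ is again a supersolution, and its $\nu$-integral is zero. Its zero set is therefore nonempty and closed for $u$. On this set $Qg=e^\ell g<\infty$. It follows that $\lambda(u)=\ell$ and that $u$ is recurrent.

Under (D1), condition (A3) holds with $d=\gamma\inf c$. Then $k_\ell\le e^{\gamma\|c\|_{sp}}$, and so

$$R_\ell^n1(x)\le e^{n\gamma\|c\|_{sp}}\,\mathbb P_x^u(\sigma\ge n)\le D(x).$$

With $A=e^{-\ell}Q$ we have $A^js_\ell\le A^jh=h$. Therefore

$$A^n1=R_\ell^n1+\sum_{j=0}^{n-1}(A^js_\ell)\,\nu(R_\ell^{n-1-j}1)\le D+n\,\nu(D)\,h.$$

This gives $J_x(u)\le\ell$. □

**Corollary 1** *Assume (H1) and let $c$ be bounded. Suppose that each $u\in\mathcal U_s$ satisfies (11) and (A3), with $C$, $\beta$, $\nu$ and $d$ depending on $u$. Then (8) has a solution. If the minimizers also satisfy (D1), then $\lambda_*$ is the optimal value over all admissible controls, and every selector in (8) is optimal.*

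**Proof.** Combine Proposition 3 with Theorem 1. □

**Remark 3** Consider the setting of [9]. There $U(x)=U$ is compact, $c$ is bounded and continuous, and

**(A4)** $P^a(x,dy)=p(x,a,y)\,\eta(dy)$, where $\eta$ is a probability measure and $p$ is positive and continuous.

By Scheffé's lemma, $P^a(x,\cdot)$ is continuous in $(x,a)$ in total variation. Thus (H1) and (H2) hold, with $\psi_u=\eta$. The solution in Corollary 1 is then unique up to a constant by Theorem 1(c), and it is lower semicontinuous by Fatou's lemma and compactness of $U$. Under all the hypotheses of [9, Theorem 1], including (D1), the constant obtained there is the optimal stationary value $\lambda_*$. Our solution then agrees, up to a constant, with the continuous solution obtained there.

The second criterion involves no minorization constant and allows unbounded costs.

**Proposition 4** *Let $V:E\to[1,\infty)$ be Borel and put $\tilde Q(x,dy)=Q(x,dy)V(y)/V(x)$. Suppose that $\tilde Q=R+K$, where $R$ and $K$ are nonnegative kernels with*

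$$R1\le\theta<1,\qquad K(x,\cdot)\le M\psi_u\quad(x\in E)$$

*for some $0<M<\infty$. Then $\lambda(u)$ is finite, $u$ is recurrent, and $J_x(u)\le\lambda(u)$ for all $x$. Moreover, $Qf=e^{\lambda(u)}f$ has a solution with $0<f\le V$.*

**Proof.** Write $\psi=\psi_u$. Let $r$ be the spectral radius of $\tilde Q$ on bounded Borel functions with the supremum norm. Since $\tilde Q^n1\ge1/V$, we have $r\ge1>\theta$.

For $t>r$, the function $g_t=\sum_{n\ge0}t^{-n-1}\tilde Q^n1$ satisfies $g_t\ge1/t$ and

$$\tilde Qg_t=tg_t-1\le(t-\|g_t\|^{-1})g_t.$$

Hence $r\le t-\|g_t\|^{-1}$, so $\|g_t\|\to\infty$ as $t\downarrow r$. Choose $t_k\downarrow r$ such that $f_k=g_{t_k}/\|g_{t_k}\|$ converges weak* in $L^\infty(\psi)$. With $\varepsilon_k=\|g_{t_k}\|^{-1}$,

$$t_kf_k=Rf_k+Kf_k+\varepsilon_k.\tag{12}$$

The functions $Kf_k$ converge pointwise and boundedly. Hence

$$f_k=\sum_{j\ge0}t_k^{-j-1}R^j(Kf_k+\varepsilon_k)$$

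converges pointwise to some $h$ with $0\le h\le1$ and $\tilde Qh=rh$. Taking suprema in (12) and passing to the limit gives $\psi(h)\ge(r-\theta)/M>0$. The set $\{h=0\}$ is thus not $u$-full, so it is empty.

Let $g\in\mathcal G$ satisfy $\tilde Qg\le rg$. For $t>0$, the bounded function $z=(h-tg)^+$ satisfies $rz\le\tilde Qz$. Therefore

$$r\|z\|\le\theta\|z\|+M\|z\|\,\psi(z>0).$$

So either $h\le tg$ everywhere, or $\psi(h>tg)\ge(r-\theta)/M$. The second alternative fails for large $t$. Hence $t_0=\sup_E h/g$ lies in $(0,\infty)$. Letting $t\uparrow t_0$ gives $\psi(h=t_0g)>0$.

The zero set of the nonnegative supersolution $t_0g-h$ is consequently closed for $u$. On it, $\tilde Qg=rg<\infty$. This proves that $\lambda(u)=\ln r$ and that $u$ is recurrent. Finally, take $f=Vh$, and note that $Q^n1\le V\tilde Q^n1$ gives $J_x(u)\le\ln r$. □

**Corollary 2** *Let $U(x)=U$ be compact, let $c$ be bounded and continuous, and assume (A4). Suppose that for each $u\in\mathcal U_s$ there are a compact set $C$ and a number $\kappa>\gamma\|c\|_{sp}$, both depending on $u$, such that $\mathbb E_x^ue^{\kappa\tau_C}$ is finite on $E$ and bounded on $C$. Then (H1)–(H5) hold, and (8) has a solution which is unique up to a constant.*

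*Let $\sigma_C=\inf\{n\ge0:x_n\in C\}$. The solution is continuous if, for some minimizer $u$, the function $(x,a)\mapsto\int\mathbb E_y^ue^{\kappa\sigma_C}\,P^a(x,dy)$ is bounded on compact sets.*

**Proof.** Assume without loss of generality that $\inf c=0$. Put $b=\gamma\|c\|_{sp}$, choose $\kappa'\in(b,\kappa)$, and let

$$V(x)=\mathbb E_x^ue^{\kappa'\sigma_C},\qquad \theta=e^{b-\kappa'},\qquad \alpha=\kappa/\kappa'>1.$$

Off $C$ we have $PV=e^{-\kappa'}V$, so $\tilde Q1\le\theta$ there. On $C$ we have $V=1$. By Jensen's inequality $V^\alpha\le\mathbb E^u_\cdot e^{\kappa\sigma_C}$, so $P(V^\alpha)$ is bounded on $C$.

The densities $p(x,a,\cdot)$ with $x\in C$ and $a\in U$ form a compact subset of $L^1(\eta)$. They are therefore uniformly integrable. For $x\in C$ and $p=p(x,u(x),\cdot)$,

$$\int_{\{pV>M\}}pV\,d\eta\le N\int_{\{p>M/N\}}p\,d\eta+N^{1-\alpha}P(V^\alpha)(x).$$

Choose $N$ and then $M$ so that the right side is at most $\theta e^{-b}$ on $C$. Proposition 4 now applies with $K(x,dy)=1_C(x)1_{\{pV\le M\}}(y)\tilde Q(x,dy)$. The first assertions follow from Theorem 1.

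For the last assertion, carry out Step 3 of the proof of Theorem 1 with the given minimizer. This gives $h=e^w\le V$. Then $P^a(h^\alpha)(x)$ is bounded on compact sets. The continuous functions $P^a(\min\{h,N\})(x)$ thus converge to $P^ah(x)$ uniformly on compact sets. Equation (8) gives continuity of $w$. □

The return time criterion of [9, Proposition 4] contains an additional inequality involving $\beta$, which is met there by taking $\gamma$ small. Corollary 2 needs no such inequality.

**Example 1** (No common Lyapunov function; the sign of $\gamma$.) Let $E=\{0,1,\dots\}$ and $U=\{0\}\cup\{1/k:k\ge1\}$. From $x\ge1$ the process moves to $x-1$. At state $0$, action $0$ keeps it there. Action $1/k$ sends it to $k^2$ with probability $1/k$ and otherwise keeps it at $0$.

Each $u$ satisfies (11) and (D1) with $C=\{0\}$, $\beta=1$ and $\nu=P^u(0,\cdot)$. Corollary 1 therefore applies for every $\gamma>0$ and every bounded cost that is lower semicontinuous in the action.

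Yet no finite $V\ge0$, finite set $F$ and constant $b$ satisfy $P^aV\le V-1+b1_F$ for all $a$. Such an inequality would force $V(x)\ge x-\mathrm{const}$, and then $P^{1/k}V(0)\to\infty$.

Now take $c=1_{\{0\}}$. A solution of the risk neutral Bellman equation would satisfy $w(x)=w(0)-\lambda x$ and

$$\lambda=1+\inf_{k\ge0}(-\lambda k),$$

which is impossible. For $\gamma<0$ the Bellman equation has a supremum in place of the minimum. It would give $h(x)=e^{-\lambda x}h(0)$ and

$$e^{\lambda-\gamma}=\max\Big\{1,\ \sup_{k\ge1}\Big(1+\frac{e^{-\lambda k^2}-1}k\Big)\Big\}.$$

For $\lambda<0$ the right side is infinite. For $\lambda\ge0$ it equals $1$, which forces $\lambda=\gamma<0$. So this equation has no solution either. In both cases every stationary control has a finite recurrent class and a solvable Poisson equation. The assumption $\gamma>0$ is therefore essential.

**Example 2** (No common minorization.) Let $E=U=\mathbb R/\mathbb Z$ and

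$$P^a(x,dy)=(1-\cos2\pi(y-a))\,dy.$$

Proposition 4 applies with $V=1$ and $R=0$. Thus (H1)–(H5) hold for every $\gamma>0$ and every bounded cost that is lower semicontinuous in the action. Under the constant control $a$, every $n$-step law equals $P^a(x,\cdot)$. The only measure dominated by all these laws is zero. Hence there is no common minorization at any state, in any number of steps.

**Example 3** (One recurrent minimizer is not enough.) Let $\gamma=1$ and $E=\{0,1,\dots\}$. From $x\ge1$ the process moves to $x-1$ at cost $2$. At $0$ there are two actions. The first costs $1$ and keeps the process at $0$. The second costs $0$ and moves it to $k\ge0$ with probability $p_k$, where $p_k=e^{-k}k^{-2}$ for $k\ge1$. Put

$$\Phi(\lambda)=e^{-\lambda}\Big(p_0+\sum_{k\ge1}e^{(1-\lambda)k}k^{-2}\Big).$$

Then $\Phi(\lambda)=\infty$ for $\lambda<1$, while $\Phi(\lambda)\le(1+\pi^2/6)/e<1$ for $\lambda\ge1$. Both stationary controls have eigenvalue $1$. The first is recurrent and has the finite Poisson solution $h(x)=e^x$.

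However, a solution of the Bellman equation with any constant $\lambda$ must satisfy $h(x)=e^{(2-\lambda)x}h(0)$ and

$$1=\min\{e^{1-\lambda},\Phi(\lambda)\}.$$

No $\lambda$ satisfies this. Strictness in the Bellman inequality for a bounded cost was exhibited earlier in [6].
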